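\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A short proof of consistency for parallel approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantiles of a distributed data set can be approximated from trigonometric sums that each node computes separately. Here we give a short proof of the theorem of Chakravorty, Cleveland, and Wolfe that these approximants are strongly consistent. We first record the error made by truncating the Fourier series of $|z|$. We then obtain the theorem from one deterministic inequality, which compares two values of the objective function. The argument needs neither a density nor the original hypothesis on Dirichlet kernels. It gives convergence uniformly in the quantile level, with the sample size and the order of approximation growing at arbitrary relative rates. With one further lemma we also prove the companion theorem on local regression neighborhoods, under the same weakened hypothesis.
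\end{abstract}

\noindent{\it Keywords:} Distributed estimation, Fourier approximation, local regression, sample quantiles, strong consistency

\medskip
\noindent{\it AMS subject classifications:} 62G05, 62G20, 62G30, 42A10, 68W15

\section{Introduction}\label{sec:intro}

When data are spread over many machines, sums are cheap to compute and order statistics are not. One response is to expand the quantity of interest in a series and to communicate only finitely many empirical coefficients. Fourier estimators of distribution functions go back at least to \citet{KT}; see \citet{SVM} for quantile estimation from data streams by Hermite series.

\citet{CCW}, henceforth CCW, turn this idea into a general framework of parallel approximants. They motivate it by the classical Hilbert--Schmidt expansion of an $L^2$ kernel (their Theorem 3.8, taken from the literature), and then prove two convergence theorems that do not depend on that expansion. The main one, Theorem 4.3, states that minimizing a Fourier truncation of the quantile loss recovers the sample quantile in the limit. Its companion, Theorem 4.6, treats nearest-neighbor bandwidths for local regression.

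The proof of Theorem 4.3 in CCW differentiates the truncated loss. This replaces an absolutely convergent series by the conditionally convergent series of an indicator function, and leads to a study of population and sample roots of the resulting equation. It takes six lemmas, together with the hypothesis that certain Dirichlet integrals converge uniformly to the density. Theorem 4.6 takes five more lemmas and a similar hypothesis. Later work on $k$-d trees \citep{CCWkd} controls cell counts without such a hypothesis, again through the indicator series and iterated limits. We know of no other proof of either theorem.

In this article we prove the quantile theorem without differentiating the truncated loss. We compare its value at the minimizer with its value at the population quantile, and all the convergence claims follow from the resulting inequality. Such comparisons are the classical route to consistency of $M$-estimators (e.g., \citealp{Wald}; \citealp[Theorem 5.7]{vdV}; \citealp[Lemma 2]{HP}). The $O(1/J)$ truncation bound that we need also appears in CCW, as Lemma E.5(B), where it serves only to keep the minimizer off the endpoints. Our contribution is to show that this bound can replace the analysis of the indicator series in both theorems. Beyond elementary analysis, we use two textbook facts: the Fourier series of $|z|$ and the Glivenko--Cantelli theorem.

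We proceed in three steps. First, in section \ref{sec:approx}, we recall the relevant definitions and derive the truncation bound. Next, in section \ref{sec:results}, we state the two theorems and relate them to the original statements. Finally, in section \ref{sec:disc}, we discuss what the shorter route avoids and what it adds. Complete proofs are in the appendices.

\section{Parallel statistics and Fourier approximants}\label{sec:approx}

Let $X=\{x_1,\dots,x_n\}$ be a multi-set of points in $(0,1)$, with order statistics $x_{(1)}\le\dots\le x_{(n)}$ and empirical distribution function $F_n(\theta):=n^{-1}\sum_i\mathbf 1(x_i\le\theta)$. The following terminology is due to CCW.

\begin{definition}
A finite-dimensional statistic is strongly embarrassingly parallel (SEP) if, for each partition of the data, its value on $X$ is a symmetric function of its values on the blocks. A function of finitely many SEP statistics is weakly embarrassingly parallel (WEP).
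\end{definition}

\begin{example}[Trigonometric sums]\label{eg:sums}
For an integer $J\ge1$, the $2J+1$ statistics
\[
n,\qquad \sum_{i=1}^n\cos\big((2j-1)x_i\big),\qquad \sum_{i=1}^n\sin\big((2j-1)x_i\big)\qquad(1\le j\le J)
\]
are SEP, since each is the sum of its values on the blocks.
\end{example}

The approximants are built from the partial sums
\[
|z|_J:=\frac{\pi}{2}-\frac4\pi\sum_{j=1}^J\frac{\cos\big((2j-1)z\big)}{(2j-1)^2}
\]
of the Fourier series of $|z|$ on $[-\pi,\pi]$. The periodic extension of $|z|$ is continuous and its coefficients are absolutely summable, so the series converges to $|z|$ throughout this interval. As $(2j-1)^2\ge4j(j-1)$, we obtain
\begin{equation}\label{eq:tail}
\big|\,|z|-|z|_J\big|\le\frac1\pi\sum_{j>J}\frac1{j(j-1)}=\frac1{\pi J},\qquad |z|\le\pi .
\end{equation}
With the conventions $|z|_\infty:=|z|$ and $1/\infty:=0$, this bound also holds for $J=\infty$. Exact and approximate quantiles can therefore be treated together.

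\section{Consistency of parallel approximants}\label{sec:results}

Now let $X$ consist of the first $n$ terms of an i.i.d.\ sequence in $(0,1)$ with distribution function $F$. The Glivenko--Cantelli theorem states that
\[
D_n:=\sup_{\theta\in\mathbb R}|F_n(\theta)-F(\theta)|\longrightarrow0\quad\text{almost surely.}
\]
A single assumption serves for both of our results.

\begin{assumption}\label{ass}
The function $F$ is continuous, and is strictly increasing on $[0,1]$.
\end{assumption}

This follows from Assumption 4.1 of CCW (repeated as their Assumption 4.4), which asks for a density that is positive almost everywhere on $(0,1)$. Their Dirichlet-kernel conditions, Assumptions 4.2 and 4.5, will not be needed.

\subsection{Approximation of sample quantiles}

For $p\in(0,1)$, let $q_p$ be the unique solution of $F(q_p)=p$. A $p$th sample quantile is any $\theta$ with $F_n(\theta^-)\le p\le F_n(\theta)$. For $J\in\{1,2,\dots,\infty\}$, put
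\[
G_{J,p}(\theta):=\frac1n\sum_{i=1}^n\Big[\tfrac12|x_i-\theta|_J+\big(p-\tfrac12\big)(x_i-\theta)\Big],
\]
and let $Q_{J,p}(X)$ be the set of minimizers of $G_{J,p}$ on $[0,1]$. By continuity this set is nonempty and compact. For finite $J$, its elements are the approximants $\hat q_{J,p}(X)$ of CCW.

\begin{theorem}\label{thm:q}
Under Assumption \ref{ass}, the following hold.

\noindent(A) The set of $p$th sample quantiles is $Q_{\infty,p}(X)=[x_{(\lceil np\rceil)},\,x_{(\lfloor np\rfloor+1)}]$. It is a single point whenever $np$ is not an integer.

\noindent(B) For finite $J$, the set $Q_{J,p}(X)$ is a WEP statistic, and so is any element selected from it by a fixed rule, such as the least.

\noindent(C) Almost surely, with $J=\infty$ permitted,
\[
\sup_{p\in(0,1)}\ \sup_{t\in Q_{J,p}(X)}|t-q_p|\longrightarrow0\qquad\text{as }\min(n,J)\to\infty .
\]
In particular, almost surely the set of $p$th sample quantiles shrinks to the single point $q_p$, and for all choices of sample quantiles $\hat q_p(X)$ and approximants $\hat q_{J,p}(X)$,
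\begin{equation}\label{eq:iter}
\lim_{J\to\infty}\limsup_{n\to\infty}\hat q_{J,p}(X)=\lim_{n\to\infty}\hat q_p(X)=\lim_{J\to\infty}\liminf_{n\to\infty}\hat q_{J,p}(X).
\end{equation}
\end{theorem}

\begin{proof}
Given in Appendix \ref{app:q}.
\end{proof}

Theorem \ref{thm:q} contains Theorem 4.3 of CCW. Their assertion that the sample quantile is unique as $n\to\infty$ has to be understood in the limiting sense of part (C): by part (A), the sample medians almost surely form a nondegenerate interval for every even $n$.

\subsection{Neighborhoods for local regression}

Fix $x,\alpha\in(0,1)$. Local regression at $x$ uses the fraction $\alpha$ of the data nearest to $x$. An \emph{exact bandwidth} $\hat h_{\alpha,x}(X)$ is any $h\in(0,1)$ such that
\begin{equation}\label{eq:exact}
\frac1n\#\{i:|x_i-x|<h\}\le\alpha\le\frac1n\#\{i:|x_i-x|\le h\}.
\end{equation}
The population version of these two fractions is $H(h):=F(x+h)-F(x-h)$. For finite $J$, define
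\begin{align*}
F_{n,J}(\theta)&:=\frac12-\frac2{\pi n}\sum_{i=1}^n\sum_{j=1}^J\frac{\sin\big((2j-1)(x_i-\theta)\big)}{2j-1},\\
H_{n,J}(h)&:=F_{n,J}(x+h)-F_{n,J}(x-h).
\end{align*}
An \emph{approximate bandwidth} $\hat h_{J,\alpha,x}(X)$ is any solution $h\in(0,1)$ of $H_{n,J}(h)=\alpha$.\footnote{Our $H_{n,J}(h)$ is the function $\hat F_{J,x}(X,h)$ that CCW expand in their section 5.2.2 and analyze in their proof. The defining display in their section 4.2 has the two terms interchanged, which is a sign misprint.} By the addition formula for the sine, the solution set is determined by the statistics of Example \ref{eg:sums}, and is thus WEP.

\begin{theorem}\label{thm:h}
Under Assumption \ref{ass}, the equation $H(h)=\alpha$ has a unique solution $h_\ast\in(0,1)$. Almost surely, an exact bandwidth exists for every $n$, and an approximate bandwidth exists whenever $\min(n,J)$ is large enough. Moreover, almost surely, for all choices of these bandwidths, $\hat h_{\alpha,x}(X)\to h_\ast$ as $n\to\infty$ and $\hat h_{J,\alpha,x}(X)\to h_\ast$ as $\min(n,J)\to\infty$. In particular,
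\[
\lim_{J\to\infty}\limsup_{n\to\infty}\hat h_{J,\alpha,x}(X)=\lim_{n\to\infty}\hat h_{\alpha,x}(X)=\lim_{J\to\infty}\liminf_{n\to\infty}\hat h_{J,\alpha,x}(X).
\]
\end{theorem}

\begin{proof}
Given in Appendix \ref{app:h}.
\end{proof}

Theorem \ref{thm:h} contains Theorem 4.6 of CCW.

\section{Discussion}\label{sec:disc}

We have derived both consistency theorems from the bound \eqref{eq:tail}. Neither proof uses convergence or boundedness of the indicator series, and neither introduces population approximants or limit points of solution sets. Because \eqref{eq:tail} does not involve the data, the limits in $n$ and $J$ need not be taken in any particular order.

The proofs also give two facts of practical use. First, if $F$ has a density bounded below on $(0,1)$ by $m>0$, then the left side of inequality \eqref{eq:key} below is at least $m(t-q_p)^2/2$. Solving the quadratic inequality yields
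\[
|\hat q_{J,p}(X)-q_p|\le\frac{2D_n}{m}+\sqrt{\frac{2}{\pi mJ}}\qquad\text{for all }n,\ J,\ p.
\]
We do not claim that this rate is optimal. It does cover the uniform distribution, which CCW simulate but which violates their Assumption 4.2, and so the boundary effects seen in that simulation do not prevent convergence uniformly in $p$. Second, $G_{J,p}$ need not be convex, and a numerical search may stop at a stationary point $t\in[0,1]$ that is not a minimizer. Such a point satisfies $F_{n,J}(t)=p$, so Lemma \ref{lem:unif} below shows that it too converges to $q_p$.

\begin{appendices}

\section{Proof of Theorem \ref{thm:q}}\label{app:q}

The $i$th summand of $G_{\infty,p}$ is continuous and piecewise linear in $\theta$, with slope $\mathbf 1(x_i\le\theta)-p$ away from $x_i$. This gives the standard identity for the quantile loss (cf.\ \citealp[Chapter 1]{Koenker}):
\begin{equation}\label{eq:int}
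G_{\infty,p}(b)-G_{\infty,p}(a)=\int_a^b\big(F_n(\theta)-p\big)\,d\theta,\qquad a,b\in\mathbb R.
\end{equation}

(A) By \eqref{eq:int}, $G_{\infty,p}$ is convex, with one-sided derivatives $F_n(\theta^-)-p$ and $F_n(\theta)-p$. Its minimizers on $\mathbb R$ are therefore exactly the $p$th sample quantiles. Now $F_n(\theta)\ge p$ means $\theta\ge x_{(\lceil np\rceil)}$, and $F_n(\theta^-)\le p$ means $\theta\le x_{(\lfloor np\rfloor+1)}$. These conditions define a nonempty interval inside $(0,1)$, whose endpoints coincide if $np$ is not an integer.

(B) By the addition formula for the cosine, the function $G_{J,p}$ is determined by the statistics of Example \ref{eg:sums}, up to the additive constant $(p-\frac12)n^{-1}\sum_ix_i$. These statistics therefore determine its set of minimizers.

(C) Let $t\in Q_{J,p}(X)$, so that $G_{J,p}(t)\le G_{J,p}(q_p)$. By \eqref{eq:tail}, $|G_{J,p}-G_{\infty,p}|\le1/(2\pi J)$ on $[0,1]$, and hence $G_{\infty,p}(t)-G_{\infty,p}(q_p)\le1/(\pi J)$. Applying \eqref{eq:int} and replacing $F_n$ by $F$, we get
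\begin{equation}\label{eq:key}
\int_{q_p}^{t}\big(F(\theta)-p\big)\,d\theta\le D_n\,|t-q_p|+\frac1{\pi J}.
\end{equation}
Given $\epsilon\in(0,1)$, let $\kappa:=\min_{0\le s\le1-\epsilon}\{F(s+\epsilon)-F(s)\}$, which is positive by Assumption \ref{ass}. If $t\ge q_p+2\epsilon$, then $F-p$ is nonnegative on $[q_p,t]$ and at least $\kappa$ on $[q_p+\epsilon,t]$, so the integral in \eqref{eq:key} is at least $\epsilon\kappa$. If $t\le q_p-2\epsilon$, the integral equals $\int_t^{q_p}(p-F)$ and is likewise at least $\epsilon\kappa$. Since $|t-q_p|\le1$, it follows that
\[
D_n+\frac1{\pi J}<\epsilon\kappa\quad\Longrightarrow\quad|t-q_p|<2\epsilon .
\]
The condition on the left involves neither $p$ nor $t$. On the almost sure event $\{D_n\to0\}$, it holds once $\min(n,J)$ is large, which proves the uniform convergence.

Taking $J=\infty$ gives $\hat q_p(X)\to q_p$. For every large finite $J$, the upper and lower limits of $\hat q_{J,p}(X)$ in $n$ lie within $2\epsilon$ of $q_p$. As $\epsilon$ is arbitrary, \eqref{eq:iter} follows. \qed

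\section{Proof of Theorem \ref{thm:h}}\label{app:h}

An approximate bandwidth is an arbitrary root of an equation, so here we need the values of $F_{n,J}$. The bound \eqref{eq:tail} controls its averages over short intervals, and it remains to see that $F_{n,J}$ is nearly constant on those intervals. This is the Hardy--Littlewood--Landau device of estimating a first derivative from the function and its second derivative (see, e.g., \citealp{NB}).

\begin{lemma}\label{lem:unif}
If $F$ is continuous and $D_n\to0$, then
\[
E_{n,J}:=\sup_{\theta\in[-1,2]}|F_{n,J}(\theta)-F(\theta)|\longrightarrow0\qquad\text{as }\min(n,J)\to\infty .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the modulus of continuity of $F$ on $\mathbb R$, so that $\omega(\delta)\to0$ as $\delta\to0$, and let $L_{n,J}:=\sup_{[-1,2]}|F_{n,J}'|$. Note that $|x_i-\theta|<2$ for $\theta\in[-1,2]$.

Differentiating the finite sum gives $G_{J,p}'=F_{n,J}-p$. Hence, by \eqref{eq:tail} and \eqref{eq:int}, the integral of $F_{n,J}-F_n$ over any subinterval of $[-1,2]$ has modulus at most $1/(\pi J)$. On a subinterval of length $\delta$, the continuous function $F_{n,J}-F$ thus has a mean of modulus at most $1/(\pi J\delta)+D_n$, and it varies by at most $\delta L_{n,J}+\omega(\delta)$. Therefore
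\begin{equation}\label{eq:landau}
E_{n,J}\le\frac1{\pi J\delta}+D_n+\delta L_{n,J}+\omega(\delta),\qquad0<\delta\le3 .
\end{equation}

Next, $F_{n,J}'(\theta)=\frac2{\pi n}\sum_iK_J(x_i-\theta)$, where
\[
K_J(z):=\sum_{j=1}^J\cos\big((2j-1)z\big),\qquad 2\sin(z)\,K_J(z)=\sin(2Jz).
\]
Let $0<r\le1$. We have $|K_J(z)|\le J$ for all $z$, and $|K_J(z)|\le1/\sin r$ for $r\le|z|\le2$. The fraction of observations with $|x_i-\theta|<r$ is at most $\omega(2r)+2D_n$. Thus
\[
\frac{L_{n,J}}J\le\omega(2r)+2D_n+\frac1{J\sin r},
\]
and the choice $r=J^{-1/2}$ shows that $L_{n,J}/J\to0$ as $\min(n,J)\to\infty$. Now fix $M>0$ and put $\delta=M/J$ in \eqref{eq:landau}. This gives $\limsup E_{n,J}\le1/(\pi M)$, and $M$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:h}]
The continuous function $H$ increases strictly from $0$ to $1$ on $[0,\max(x,1-x)]$ and equals $1$ afterwards. So $h_\ast$ exists and is unique. By compactness, $|H-\alpha|$ is bounded away from zero on $\{h\in[0,1]:|h-h_\ast|\ge\epsilon\}$ for each $\epsilon>0$. It therefore suffices to show that the bandwidths exist, and that $|H-\alpha|$ tends to zero uniformly over them. We work on the almost sure event that $D_n\to0$ and no observation equals $x$.

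The $\lceil n\alpha\rceil$th smallest of the distances $|x_i-x|$ lies in $(0,1)$ and satisfies \eqref{eq:exact}, so an exact bandwidth exists. Since $F$ is continuous, both fractions in \eqref{eq:exact} are within $2D_n$ of $H(h)$. Every exact bandwidth thus satisfies $|H(h)-\alpha|\le2D_n\to0$.

Similarly, $|H_{n,J}-H|\le2E_{n,J}$ on $[0,1]$. By Lemma \ref{lem:unif}, once $\min(n,J)$ is large,
\[
H_{n,J}(0)=0<\alpha<1-2E_{n,J}\le H_{n,J}(1),
\]
and the intermediate value theorem supplies an approximate bandwidth. Every approximate bandwidth satisfies $|H(h)-\alpha|\le2E_{n,J}\to0$. The iterated limits follow from the joint limit as in Appendix \ref{app:q}.
\end{proof}

\end{appendices}

\begin{thebibliography}{9}

\bibitem[Chakravorty et~al.(2021)]{CCW}
A.~Chakravorty, W.~S. Cleveland, and P.~J. Wolfe.
Distributed estimation through parallel approximants.
arXiv:2112.15572, 2021. Numbering follows the version dated August 2023.

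\bibitem[Chakravorty et~al.(2022)]{CCWkd}
A.~Chakravorty, W.~S. Cleveland, and P.~J. Wolfe.
Scalable $k$-d trees for distributed data.
arXiv:2201.08288, 2022.

\bibitem[Hjort and Pollard(2011)]{HP}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
arXiv:1107.3806, 2011. Report first circulated in 1993.

\bibitem[Koenker(2005)]{Koenker}
R.~Koenker.
\emph{Quantile Regression}.
Cambridge University Press, 2005.

\bibitem[Kronmal and Tarter(1968)]{KT}
R.~Kronmal and M.~Tarter.
The estimation of probability densities and cumulatives by Fourier series methods.
\emph{Journal of the American Statistical Association}, 63:925--952, 1968.

\bibitem[Niculescu and Bu\c{s}e(2003)]{NB}
C.~P. Niculescu and C.~Bu\c{s}e.
The Hardy--Landau--Littlewood inequalities with less smoothness.
\emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(3), Article 51, 2003.

\bibitem[Stephanou et~al.(2015)]{SVM}
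M.~Stephanou, M.~Varughese, and I.~Macdonald.
Sequential quantiles via Hermite series density estimation.
arXiv:1507.05073, 2015.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem[Wald(1949)]{Wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

\end{thebibliography}

\end{document}
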